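# Attainable Deterministic Error Bounds for Data-Driven Kernel Regression with Symmetric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constants, which families of worst-case $L_q$ error bounds a regularized kernel method can satisfy when its loss and its parameters are selected from the data. We treat kernels with native space $W_2^\tau(\Omega)$, $\tau>d/2+1$, on a bounded Lipschitz domain, and all losses that are monotone, permutation invariant functions of the absolute residuals. The bounds must hold for all point sets of fill distance at most $h$, including clustered ones. A family is attainable exactly when its members satisfy an explicit pairwise condition, and ε-support vector regression then attains it. In particular, if the noise level and the norm of the target are unknown, the smallest possible product of the factors lost in $L_2$ and in $L_\infty$ is of order $h^{-d/2}$, although moving least squares loses nothing. For Matérn kernels this remains true if the length scale is also selected from the data.

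**Keywords:** support vector regression, lower bounds, parameter choice, sampling inequality, Sobolev space

## 1. Introduction

Suppose that a function $f$ of native space norm at most $R$ is sampled on $N$ points of fill distance $h$, with errors of size at most $\delta\le R$. Rieger and Zwicknagl (2009) showed that support vector regression (SVR) with a kernel for $W_2^\tau(\Omega)$ produces a function $s$ with

$$\|f-s\|_{L_q(\Omega)}\le A_q\,\bigl(h^{\tau_q}R+\delta\bigr),\qquad \tau_q:=\tau-d\left(\tfrac12-\tfrac1q\right)_+ , \tag{1}$$

where $A_q$ is independent of $h$. The orders are optimal, and their Corollary 14 obtains them for $q=2$ and $q=\infty$ with a single choice of parameters. That choice, however, depends on $\delta$ and on the norm of $f$. We ask whether this knowledge can be replaced by a data-driven choice, or by another loss in their general optimization problem.

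For $\tau>d/2+1$ and monotone, permutation invariant losses, it cannot. If (1) is to hold for all $\delta\le R$ and all point sets of fill distance at most $h$, the attainable constants are characterized, up to a fixed factor, by

$$A_pA_q\gtrsim h^{-|\tau_p-\tau_q|}\qquad\text{for all }p,q .$$

Thus the best value of $\max\{A_2,A_\infty\}$ is of order $h^{-d/4}$. The point sets in the lower bound have $N\asymp h^{-d}$ and contain one cluster. More generally, we characterize all attainable families of bounds, under arbitrary prior knowledge of $(R,\delta)$. It follows that no other loss in the class improves on the ε-SVR by more than a constant.

Deterministic upper bounds have been developed further by Wynne et al. (2021), Maddalena et al. (2021) and Lahr et al. (2026). Foucart and Liao (2021) and Binev et al. (2022) obtain optimal or near-optimal regularized methods when the model class and the noise bound are given. Noise amplification by linear kernel methods is measured by Lebesgue constants, as in De Marchi and Schaback (2010) and Maran and Szepesvári (2026), and the overshoot of interpolants near close points is classical. To our knowledge, no earlier lower bound covers data-dependent losses, parameters and scales in the setting of (1).

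The closest results in spirit are the theorem of Bakushinskii (1984) on parameter choice without the noise level in ill-posed problems, and the trade-offs between global and local risk of Cai et al. (2007). Those obstructions apply to every estimator. Ours is specific to regularized kernel methods, since moving least squares satisfies (1) for all $q$, $R$ and $\delta$ at once.

Sections 2 to 5 fix the setting and collect standard tools. Section 6 gives the upper bound for the ε-SVR. We construct the example behind the lower bound in Section 7 and extend it to scaled kernels in Section 8. Section 9 contains the characterization and its consequences.

## 2. Native Spaces and Sobolev Norms

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $\tau>d/2+1$ and $m:=\lceil\tau\rceil$. The kernel $K$ is positive definite, and its native space $\mathcal N_K(\Omega)$ equals $W_2^\tau(\Omega)$ with an equivalent norm $\|\cdot\|_K$. The hypothesis $\lfloor\tau-\frac12\rfloor>d/2$ of Rieger and Zwicknagl implies our condition on $\tau$, except when $d$ is odd and $\tau=d/2+1$.

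The constants in $\lesssim$ and $\asymp$, and all numbered constants, are positive and depend only on $\Omega$, $\tau$ and $K$. We write $\|\cdot\|_q$ for the norm of $L_q(\Omega)$ and $B(z,r)$ for open balls. For functions on $\mathbb R^d$ we put

$$|u|_t^2:=\int|\xi|^{2t}|\hat u(\xi)|^2\,d\xi,\qquad \|u\|_{W^t}^2:=\int(1+|\xi|^2)^t|\hat u(\xi)|^2\,d\xi .$$

Every $u\in\mathcal N_K(\Omega)$ has an extension with $\|u\|_{W^\tau}\lesssim\|u\|_K$. By Hölder's inequality, a bound of the form $|u|_t\lesssim A\ell^{-t}$ for two values of $t$ holds for all values between them.

We need the following local inequality of Gagliardo–Nirenberg type.

**Lemma 1** *For $u\in W_2^\tau(\mathbb R^d)$, $z\in\mathbb R^d$ and $r>0$,*

$$|\nabla u(z)|\lesssim r^{-1-d/2}\|u\|_{L_2(B(z,r))}+r^{\tau-1-d/2}|u|_\tau .$$

**Proof** Take $\zeta\in C_c^\infty(B(0,1))$ with integral one and vanishing moments of orders $1,\dots,m-1$, and let $\zeta_r=r^{-d}\zeta(\cdot/r)$. The Cauchy–Schwarz inequality bounds $|\nabla(u*\zeta_r)(z)|$ by the first term. It also gives

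$$|\nabla(u-u*\zeta_r)(z)|\lesssim\int|\xi|\min\{1,|r\xi|^m\}\,|\hat u(\xi)|\,d\xi\lesssim r^{\tau-1-d/2}|u|_\tau ,$$

because $|\xi|^{2-2\tau}\min\{1,|\xi|^{2m}\}$ is integrable for $d/2+1<\tau\le m$. ■

## 3. Regularized Problems with Symmetric Losses

The data consist of distinct points $X=\{x^{(1)},\dots,x^{(N)}\}\subset\Omega$ and values $y\in\mathbb R^N$. Let $\operatorname{res}(s)\in\mathbb R^N$ list the numbers $|s(x^{(j)})-y_j|$ in decreasing order. We consider

$$\min_{s\in\mathcal N_K(\Omega)}\ \Lambda(\operatorname{res}(s))+\frac1{2C}\|s\|_K^2 , \tag{2}$$

where $C>0$ and the real function $\Lambda$ is nondecreasing in each argument. Convexity is not required.

This covers the data terms $\frac1N\sum_jV_\varepsilon(|s(x^{(j)})-y_j|)$ of Rieger and Zwicknagl for every nondecreasing $V_\varepsilon$. If $\varepsilon$ is itself optimized, as in the ν-SVR, we freeze it at its optimal value. Least squares, bounded losses and trimmed losses are also covered. Weights that depend on the position of a point are not. We use only one property of the solutions.

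**Definition 2** *A function $s\in\mathcal N_K(\Omega)$ is admissible for $(X,y)$ if $\|s\|_K\le\|v\|_K$ for every $v\in\mathcal N_K(\Omega)$ with $\operatorname{res}(v)\le\operatorname{res}(s)$ componentwise.*

Admissibility is preserved when $s$ and $y$ are multiplied by the same positive number.

**Lemma 3** *Every solution of (2) is admissible. Every admissible function has the form $s=\sum_jw_jK(x^{(j)},\cdot)$ with $w_j\,(y_j-s(x^{(j)}))\ge0$ for all $j$.*

**Proof** The first claim follows from the monotonicity of $\Lambda$. As in the representer theorem, the orthogonal projection of an admissible $s$ onto the span of the $K(x^{(j)},\cdot)$ has the same residuals as $s$. Its norm is therefore at least $\|s\|_K$, so it equals $s$.

Choose $v_j\in\mathcal N_K(\Omega)$ equal to one at $x^{(j)}$ and zero on the rest of $X$. For $0\le t\le1$, adding $t(y_j-s(x^{(j)}))v_j$ to $s$ increases no absolute residual, so it cannot decrease the norm. Differentiate the squared norm at $t=0$ and use $(s,v_j)_K=w_j$. ■

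**Definition 4** *A rule is any map that assigns an admissible function to each data set $(X,y)$. If $K(x,x')=\Phi(x-x')$ is the Matérn kernel, $\hat\Phi(\xi)=(1+|\xi|^2)^{-\tau}$, we also allow the output to be admissible for $K_\rho(x,x')=\Phi((x-x')/\rho)$, where $\rho>0$ may depend on the data.*

A rule may thus select $\Lambda$, $C$ and, in the Matérn case, $\rho$ by cross-validation, marginal likelihood or any other procedure, and then solve (2) on the full data. The norm of the target is always measured with the fixed kernel $K$.

## 4. Support Vector Regression with a Hard Margin

For $\varepsilon\ge0$ let $s_\varepsilon$ be the unique function of least norm with $|s(x^{(j)})-y_j|\le\varepsilon$ for all $j$. We write $|t|_\varepsilon=(|t|-\varepsilon)_+$. The ε-SVR is problem (2) with data term $\frac1N\sum_j|s(x^{(j)})-y_j|_\varepsilon$.

**Lemma 5** *The map $\varepsilon\mapsto\|s_\varepsilon\|_K$ is nonincreasing and continuous on $[0,\infty)$. The function $s_\varepsilon$ solves the ε-SVR for all sufficiently large $C$.*

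**Proof** Monotonicity is clear. Let $\beta=\max_j\|v_j\|_K$, with $v_j$ as above. Any $v\in\mathcal N_K(\Omega)$ can be made feasible by adding multiples of the $v_j$, which shows that

$$\|s_\varepsilon\|_K\le\|v\|_K+\beta\sum_j|v(x^{(j)})-y_j|_\varepsilon .$$

Taking $v=s_{\varepsilon'}$ gives Lipschitz continuity. Since $\|s_\varepsilon\|_K^2-\|v\|_K^2\le2\|s_\varepsilon\|_K(\|s_\varepsilon\|_K-\|v\|_K)$, the same inequality proves the second claim for $C>N\beta\|s_\varepsilon\|_K$. ■

## 5. A Sampling Inequality and Its Sharpness

Fix $H_0\le1$ such that $\Omega$ contains a ball of radius $5H_0$. From now on $0<h\le h_0$, where $h_0\le H_0$ is a sufficiently small constant. Let $\mathcal X_h$ be the class of finite sets $X\subset\Omega$ with fill distance $\sup_{x\in\Omega}\operatorname{dist}(x,X)\le h$, and put

$$\omega_q(R,\delta):=h^{\tau_q}R+\delta .$$

The two results of this section are known in essence (Wendland, 2005; Wendland and Rieger, 2005; Krieg and Sonnleitner, 2020). We include the arguments because we need constants that are uniform in $q$.

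**Theorem 6** *For each $X\in\mathcal X_h$ there is a linear map $Q_X$ such that*

$$\|f-Q_Xy\|_q\le c_1\,\omega_q\bigl(\|f\|_K,\|f|_X-y\|_{\ell_\infty}\bigr)$$

*for all $f\in\mathcal N_K(\Omega)$, $y\in\mathbb R^N$ and $1\le q\le\infty$. In particular, every $u\in\mathcal N_K(\Omega)$ satisfies*

$$\|u\|_q\le c_1\bigl(h^{\tau_q}\|u\|_K+\|u|_X\|_{\ell_\infty}\bigr). \tag{3}$$

**Proof** Moving least squares provides continuous functions $u_j$ such that $Q_Xy=\sum_jy_ju_j$ reproduces polynomials of degree $m$, $\sum_j|u_j|\lesssim1$, and $u_j(x)=0$ unless $x^{(j)}\in B_x:=B(x,c_0h)$. See Wendland (2005, Theorem 4.7), in the form given by Krieg and Sonnleitner (2020, Lemma 7).

Extend $f$ to $\mathbb R^d$. Polynomial approximation on balls (Dupont and Scott, 1980) and the Sobolev embedding give

$$|f(x)-Q_X(f|_X)(x)|\lesssim\inf_{\deg\pi\le m}\|f-\pi\|_{L_\infty(B_x)}\lesssim h^{\tau-d/2}|f|_{W_2^\tau(B_x)} .$$

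Fubini's theorem gives $\int_\Omega|f|^2_{W_2^\tau(B_x)}\,dx\lesssim h^d\|f\|_K^2$. Hence $\|f-Q_X(f|_X)\|_q\lesssim h^{\tau_q}\|f\|_K$ for $q=2$ and $q=\infty$, and for all $q$ by Hölder's inequality. It remains to add $Q_X(f|_X-y)$, which is bounded by a constant times $\|f|_X-y\|_{\ell_\infty}$. Inequality (3) is the case $y=0$. ■

Our lower bounds start from a maximal set $X_0\subset\Omega$ with pairwise distances at least $h$. It belongs to $\mathcal X_h$, and a ball of radius $H\ge h$ contains at most $(3H/h)^d$ of its points. Some point of $X_0$ lies within $h$ of the centre of the ball of radius $5H_0$. We place the origin at distance $h/2$ from that point, so that

$$B(0,h/2)\cap X_0=\emptyset,\qquad B(0,3H_0)\subset\Omega .$$

Fix $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi(x)=1$ for $|x|\le1/2$. For $0<\sigma\le1/2$ let

$$\vartheta_\sigma(x):=1-\sum_{z\in X_0}\chi\Bigl(\frac{x-z}{\sigma h}\Bigr). \tag{4}$$

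This function vanishes on $X_0$, takes values in $[0,1]$, and has derivatives of order $k$ of size $O((\sigma h)^{-k})$. In a ball of radius $H\ge h$ it differs from one on a set of volume $\lesssim\sigma^dH^d$.

**Lemma 7** *For $0\le\delta\le R$ and $1\le q\le\infty$ there is a function $u$ with $\|u\|_K\le R$, $\|u|_{X_0}\|_{\ell_\infty}\le\delta$ and $\|u\|_q\ge c_2\,\omega_q(R,\delta)$.*

**Proof** If $\delta\ge h^{\tau_q}R$, take a small fixed multiple of the constant $\delta$. Otherwise take a small fixed multiple of $Rh^{\tau-d/2}\chi(2x/h)$ for $q\ge2$, and of $Rh^\tau\vartheta_\sigma(x)\chi(x/H_0)$, with a small fixed $\sigma$, for $q<2$. ■

## 6. ε-SVR with Unknown Noise Level

**Definition 8** *A bound is a quadruple $(q,R,\delta,E)$ with $1\le q\le\infty$, $0\le\delta\le R$ and $E\ge0$. A rule meets it on $X$ if its output $s$ for the data $(X,y)$ satisfies $\|f-s\|_q\le E$ whenever*

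$$\|f\|_K\le R\quad\text{and}\quad\|f|_X-y\|_{\ell_\infty}\le\delta . \tag{5}$$

*A family $(q_i,R_i,\delta_i,E_i)_{i\in I}$ of bounds is $\gamma$-compatible if for all $i,j\in I$, including $i=j$,*

$$E_i\ge\gamma\,\omega_{q_i}(R,\delta)\quad\text{or}\quad E_j\ge\gamma\,\omega_{q_j}(R,\delta), \tag{6}$$

*where $R=\max\{R_i,R_j\}$ and $\delta=\max\{\delta_i,\delta_j\}$.*

In words, of any two bounds, one must be weak enough to allow for the larger norm and the larger noise level together. The index set $I$ may be infinite.

**Theorem 9** *Let $\gamma_1=3c_1$. For every $\gamma_1$-compatible family there is a choice $\varepsilon=\varepsilon(X,y)$ such that the rule $s_\varepsilon$ meets all bounds of the family on all $X\in\mathcal X_h$.*

**Proof** As in the method of Lepski (1990), we follow the most demanding hypothesis that the data do not refute. Put $\varepsilon_i=E_i/\gamma_1$. The case $i=j$ of (6) says that $\varepsilon_i\ge h^{\tau_{q_i}}R_i+\delta_i$. Let $J$ be the set of indices $i$ for which some $f$ satisfies (5) with $(R_i,\delta_i)$. If $J$ is empty, any $\varepsilon$ will do. Otherwise choose

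$$\varepsilon:=\inf_{i\in J}\varepsilon_i .$$

Fix $j\in J$ and write $q=q_j$. We claim the stability estimate

$$h^{\tau_q}\|s_\varepsilon\|_K\le\varepsilon_j . \tag{7}$$

If $\varepsilon\ge\delta_j$, then $\|s_\varepsilon\|_K\le R_j$ and (7) follows. If $\varepsilon<\delta_j$, consider any $i\in J$ with $\varepsilon_i<\delta_j$. The first alternative in (6) fails, so the second holds. Since $\varepsilon_i\ge\delta_i$, we obtain

$$\varepsilon_j\ge h^{\tau_q}R_i\ge h^{\tau_q}\|s_{\varepsilon_i}\|_K .$$

Letting $\varepsilon_i$ tend to $\varepsilon$ and using Lemma 5 proves (7).

Now let $f$ satisfy (5) with $(R_j,\delta_j)$. By (3) and (7),

$$\|f-s_\varepsilon\|_q\le c_1\bigl(h^{\tau_q}R_j+\delta_j+h^{\tau_q}\|s_\varepsilon\|_K+\varepsilon\bigr)\le3c_1\varepsilon_j=E_j .\qquad\blacksquare$$

## 7. An Example with One Cluster

We construct data with two features: a steep slope on a small cluster, and a wave of bounded height elsewhere. The slope costs less norm than the wave and accounts for larger residuals. An admissible function therefore cannot follow the wave without following the slope. If it follows the slope, it overshoots in the gap around the cluster.

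**Theorem 10** *There are constants $a_0$ and $c_3$ with the following property. Let*

$$h\le H\le H_0,\qquad a_0\le a\le a_0^{-1}(H/h)^{d/2},\qquad n=\lfloor(3H/h)^d\rfloor .$$

*Then there are a set $X$, consisting of $X_0$ and $2n$ further points, and a smooth function $f$ with*

$$\|f\|_K\le c_3\,a\,h^{d/2-\tau},\qquad\|f|_X\|_{\ell_\infty}\le1,$$

*such that every admissible $s$ for $(X,f|_X)$ satisfies at least one of*

$$\|f-s\|_p\gtrsim H^{d/p}\quad\text{for all }1\le p\le\infty, \tag{8}$$

$$\|s\|_q\gtrsim a\,h^{d/q}\quad\text{for all }2\le q\le\infty. \tag{9}$$

**Proof** Let $M\ge1$ be a constant to be fixed below, and take $a_0\ge\max\{4,M\}$. Until $M$ is fixed, implied constants do not depend on it. Define $S$ and $\ell$ by

$$S:=a\,h^{d/2-\tau},\qquad H^{d/2}\ell^{-\tau}=MS . \tag{10}$$

Then $(\ell/h)^\tau=(H/h)^{d/2}/(Ma)$, and hence $h\le\ell\le H$.

*The slope.* Let $g(x)=(ax_1/h)\,\chi(2x/h)$. It vanishes on $X_0$, and $|g|_t\lesssim ah^{d/2-t}$ for $0\le t\le m$. Choose distinct numbers $t_1,\dots,t_n\in[h/(2a),h/a]$, and let $X$ be the union of $X_0$ and the $n$ pairs $\{\pm t_ie_1\}$. Since $t_i\le h/4$,

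$$g(\pm t_ie_1)=\pm at_i/h,\qquad \tfrac12\le at_i/h\le1 .$$

*The wave.* The ball $U=B(2He_1,H)\subset\Omega$ is disjoint from $B(0,h)$ and contains at most $n$ points of $X$. Choose $\asymp(H/\ell)^d$ disjoint balls $B(z_k,\ell)\subset U$, and set

$$\phi(x):=\frac1{4\max|\partial_1^m\chi|}\sum_k(\partial_1^m\chi)\Bigl(\frac{x-z_k}\ell\Bigr).$$

Then

$$|\phi|\le\tfrac14,\qquad|\phi|_0^2\asymp H^d,\qquad|\phi|_t\lesssim H^{d/2}\ell^{-t}\quad(-m\le t\le m). \tag{11}$$

For $t=m$ the last bound follows by differentiation. For $t=-m$ it holds because $\phi$ is $\ell^m\partial_1^m$ applied to a function of size $O(1)$ supported in $U$.

Put $f=g+\phi$ and $y=f|_X$. We have $\|y\|_{\ell_\infty}\le1$, $\|g\|_K\lesssim S$ and $\|f\|_K\lesssim MS$. Let $s$ be admissible, and extend it to $\mathbb R^d$ with $|s|_\tau\lesssim\|s\|_K$.

*Case A: each pair contains a point where $|s-f|>1/4$.* Then at least $n$ absolute residuals of $s$ exceed $1/4$. The absolute residuals of $g$ are the values of $|\phi|$ on $X$. At most $n$ of them are nonzero, and none exceeds $1/4$. Thus $\operatorname{res}(g)\le\operatorname{res}(s)$, and $\|s\|_K\le\|g\|_K\lesssim S$. By (10) and (11),

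$$\Bigl|\int s\phi\Bigr|\le|s|_\tau|\phi|_{-\tau}\lesssim SH^{d/2}\ell^\tau=H^d/M . \tag{12}$$

On the other hand, $\int f\phi=|\phi|_0^2\asymp H^d$. We fix $M$ so large that $\int(f-s)\phi\gtrsim H^d$. Hölder's inequality on $U$ gives (8).

*Case B: $|s-f|\le1/4$ at both points of some pair $\pm te_1$.* Then

$$s(te_1)-s(-te_1)\ge2at/h-\tfrac12\ge at/h , \tag{13}$$

so $|\nabla s(z)|\ge a/(2h)$ at some point with $|z|\le h/4$. Since $f$ has no residuals, $\|s\|_K\le\|f\|_K$, and so $|s|_\tau\lesssim MS$. Lemma 1 with $r=\theta h$, $0<\theta\le1/2$, yields

$$\frac ah\lesssim(\theta h)^{-1-d/2}\|s\|_{L_2(B(0,h))}+M\theta^{\tau-1-d/2}\,\frac ah .$$

For a sufficiently small constant $\theta$ the last term can be absorbed. Hence $\|s\|_{L_2(B(0,h))}\gtrsim ah^{d/2}$, and Hölder's inequality gives (9). ■

## 8. Scaled Matérn Kernels

One might hope to suppress the overshoot by shortening the length scale of the kernel. We show that any scale short enough to do this also loses the wave.

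**Theorem 11** *Let $K$ be the Matérn kernel. With suitable constants, the data of Theorem 10 force (8) or (9) for every $s$ that is admissible for some $K_\rho$, $\rho>0$. Neither the data nor the constants depend on $\rho$.*

**Proof** We keep the construction and the two cases. The native norm of $K_\rho$ on $\mathbb R^d$ is a positive multiple of

$$[u]_\rho:=\Bigl(\int(\rho^{-2}+|\xi|^2)^\tau|\hat u|^2\,d\xi\Bigr)^{1/2}\asymp\rho^{-\tau}|u|_0+|u|_\tau .$$

By Lemma 3, $s$ is a kernel expansion. We regard it as a function on $\mathbb R^d$, which leaves its native norm unchanged. Restriction to $\Omega$ does not increase native norms, so $[s]_\rho\le[v]_\rho$ whenever $\operatorname{res}(v)\le\operatorname{res}(s)$. After a positive rescaling of the coefficients,

$$(\rho^{-2}-\Delta)^\tau s=\sum_jw_j\delta_{x^{(j)}},\qquad w_j\,(f-s)(x^{(j)})\ge0, \tag{14}$$

where $\delta_x$ is the point mass at $x$.

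In Case A we have $[s]_\rho\le[g]_\rho\lesssim ah^{d/2}\min\{h,\rho\}^{-\tau}$. Therefore

$$\Bigl|\int s\phi\Bigr|\le\min\bigl\{|s|_\tau|\phi|_{-\tau},\,|s|_0|\phi|_0\bigr\}\lesssim ah^{d/2}H^{d/2}\Bigl(\frac{\min\{\ell,\rho\}}{\min\{h,\rho\}}\Bigr)^\tau\le\frac{H^d}M ,$$

because the quotient is at most $\ell/h$. This replaces (12). We fix $M$ independently of $\rho$ and obtain (8).

In Case B we use $[s]_\rho\le[f]_\rho\lesssim H^{d/2}\min\{\ell,\rho\}^{-\tau}$. If $\rho\ge\ell$, this gives $|s|_\tau\lesssim MS$, and the previous proof applies. We may therefore assume that $\rho<\ell$, which gives

$$|s|_0\lesssim H^{d/2}. \tag{15}$$

Put $\kappa=h/\rho$.

*Large $\kappa$.* Let $v=\vartheta_\sigma\phi$, with $\vartheta_\sigma$ from (4). For a small fixed $\sigma$,

$$\int fv=\int\vartheta_\sigma\phi^2\gtrsim H^d,\qquad|v|_t\lesssim H^{d/2}h^{-t}\quad(0\le t\le2m).$$

The function $v$ vanishes on $X$, so (14) implies $\int s\,(1-\rho^2\Delta)^\tau v=0$. Using $(1+t^2)^\tau-1\lesssim t^2+t^{2\tau}$ for $t\ge0$, together with (15), we find for $\kappa\ge1$ that

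$$\Bigl|\int sv\Bigr|\lesssim|s|_0\bigl(\rho^2|v|_2+\rho^{2\tau}|v|_{2\tau}\bigr)\lesssim\kappa^{-2}H^d .$$

Hence there is a constant $\kappa_0$ such that $\int(f-s)v\gtrsim H^d$ for $\kappa\ge\kappa_0$. This gives (8).

*Bounded $\kappa$.* Let $\kappa<\kappa_0$. The global norm of $s$ is now too large to use in Lemma 1, so we localize by a weighted energy estimate of Caccioppoli type. Put $k=\lfloor\tau\rfloor$, so that $d<2k\le2\tau$, and define

$$P(x)=(1+|x|^2)^k,\qquad u=s(h\,\cdot)/P,\qquad F=f(h\,\cdot)/P .$$

Since $\ell\ge h$, the derivatives of $f(h\,\cdot)$ of orders $0,\dots,m$ are $O(a)$. Those of $1/P$ are $O(1/P)$, and $1/P\in L_2(\mathbb R^d)$. Thus $\|F\|_{W^\tau}\lesssim a$.

Let $\mathcal L$ be the Fourier multiplier with symbol $\mu(\xi)=(\kappa^2+|\xi|^2)^\tau$. Because $P$ is a polynomial, the Leibniz formula is finite and exact:

$$P^{-1}\mathcal L(Pu)=\mathcal Lu+Tu,\qquad T=\sum_{1\le|\alpha|\le2k}\frac{(-i)^{|\alpha|}}{\alpha!}\,\frac{\partial^\alpha P}P\,(\partial^\alpha\mu)(-i\nabla).$$

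By homogeneity in $(\kappa,\xi)$, for $1\le|\alpha|\le2\tau$ we have

$$|\partial^\alpha\mu(\xi)|\lesssim(\kappa^2+|\xi|^2)^{\tau-|\alpha|/2}\lesssim(1+|\xi|^2)^{\tau-1/2}.$$

The functions $\partial^\alpha P/P$ are bounded together with all their derivatives. Hence $T:W^{\tau-1}\to W^{-\tau}$ and $\mathcal L:W^\tau\to W^{-\tau}$ are bounded, uniformly in $\kappa<\kappa_0$.

By (14), $(\mathcal L+T)u$ is a sum of point masses at the points $x^{(j)}/h$, with weights that are positive multiples of the $w_j$. The sign condition in (14) gives $\langle(\mathcal L+T)u,F-u\rangle\ge0$. Consequently,

$$|u|_\tau^2\le\langle\mathcal Lu,u\rangle\le\langle(\mathcal L+T)u,F\rangle-\langle Tu,u\rangle\lesssim\|u\|_{W^\tau}\bigl(a+\|u\|_{W^{\tau-1}}\bigr).$$

Adding $|u|_0^2$ shows that $\|u\|_{W^\tau}\lesssim a+\|u\|_{W^{\tau-1}}$. The interpolation inequality $\|u\|_{W^{\tau-1}}\le\|u\|_{W^\tau}^{1-1/\tau}|u|_0^{1/\tau}$ and Young's inequality then give

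$$\|u\|_{W^\tau}\lesssim a+|u|_0 .$$

The weight $P$ is even and bounded on the unit ball, so (13) implies $|\nabla u(z)|\gtrsim a$ for some $z$. Lemma 1 yields

$$a\lesssim r^{-1-d/2}|u|_0+r^{\tau-1-d/2}(a+|u|_0).$$

Choosing a small constant $r$, we obtain $|u|_0\gtrsim a$.

Finally, split $|u|_0$ at $|x|=H/h$. On the inner part use Hölder's inequality and $1/P\in L_2\cap L_\infty$. On the outer part use (15). For $2\le q\le\infty$ this gives

$$a\lesssim|u|_0\lesssim h^{-d/q}\|s\|_q+(h/H)^{2k}h^{-d/2}|s|_0\lesssim h^{-d/q}\|s\|_q+1 .$$

The constants do not depend on $a_0$, so (9) follows if $a_0$ is large enough. ■

## 9. The Attainable Error Bounds

Let $\mathcal X_h^*$ be the class of all $X\in\mathcal X_h$ with $N\le c_4h^{-d}$, where $c_4$ is large enough that the sets of Theorem 10 belong to it. The next theorem is the converse of Theorem 9.

**Theorem 12** *There is a constant $\gamma_0>0$ such that every family of bounds that some rule meets on all $X\in\mathcal X_h^*$ is $\gamma_0$-compatible. Consequently, an ε-SVR with data-dependent parameters meets the same bounds on all $X\in\mathcal X_h$ once each $E_i$ is multiplied by $\gamma_1/\gamma_0$.*

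**Proof** Apply the rule to the data $(X_0,0)$. Both functions $\pm u$ from Lemma 7 satisfy (5), so

$$E_i\ge c_2\,\omega_{q_i}(R_i,\delta_i)\qquad\text{for all }i. \tag{16}$$

Let $\gamma\le c_2/2$, and suppose that (6) fails for some $i,j$. By (16), the pair $(R,\delta)$ differs from both $(R_i,\delta_i)$ and $(R_j,\delta_j)$. We may thus assume that $R=R_i>0$ and $\delta=\delta_j>0$. Write $p=q_i$, $q=q_j$ and $\eta=2\gamma/c_2\le1$. Combining (16) with the failure of (6) gives

$$h^{\tau_p}R<\eta\,\delta,\qquad\delta<\eta\,h^{\tau_q}R . \tag{17}$$

It follows that $\tau_q<\tau_p$, hence $q>2$, and that

$$E_i<2\gamma\,\delta,\qquad E_j<2\gamma\,h^{\tau_q}R . \tag{18}$$

Set $a=h^{\tau-d/2}R/(c_3\delta)$. By (17), $1/(c_3\eta)<a<\eta h^{-d/2}/c_3$. If $\gamma$ is a sufficiently small constant, Theorems 10 and 11 apply with $H=H_0$.

Let $\delta s$ be the output of the rule for the data $(X,\delta f|_X)$. These are exact data for the target $\delta f$, whose norm is at most $R_i$. They are also data with noise at most $\delta_j$ for the target $0$. Therefore

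$$E_i\ge\delta\|f-s\|_p,\qquad E_j\ge\delta\|s\|_q .$$

By (8) and (9), either $E_i\gtrsim\delta$ or $E_j\gtrsim\delta ah^{d/q}=h^{\tau_q}R/c_3$. This contradicts (18) for small $\gamma$. The last assertion follows from Theorem 9. ■

We now return to (1). We say that a rule satisfies (1) for given $q$ and $(R,\delta)$ if it meets the bound $(q,R,\delta,A_q\omega_q(R,\delta))$. We first assume no prior knowledge.

**Corollary 13** *Let $\mathcal Q\subset[1,\infty]$. If a rule satisfies (1) on $\mathcal X_h^*$ for all $q\in\mathcal Q$ and all $0\le\delta\le R$, then*

$$A_pA_q\ge\tfrac13\gamma_0^2\,h^{-|\tau_p-\tau_q|}\qquad\text{for all }p,q\in\mathcal Q .$$

*Conversely, if positive numbers $A_q$ satisfy these inequalities with $4\gamma_1^2$ in place of $\gamma_0^2/3$, then an ε-SVR rule satisfies the same bounds on $\mathcal X_h$.*

**Proof** Theorem 12 gives $A_q\ge\gamma_0$. Let $p\le q$ and $\delta=\gamma_0h^{\tau_q}/(3A_q)\le1$. Apply (6) to the $L_p$ bound for the pair $(1,0)$ and the $L_q$ bound for the pair $(\delta,\delta)$. The second alternative fails, since $A_q\omega_q(\delta,\delta)\le2A_q\delta<\gamma_0h^{\tau_q}$. Hence $A_ph^{\tau_p}\ge\gamma_0\delta$, which is the first claim.

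For the converse we check $\gamma_1$-compatibility. Since $A_q\ge2\gamma_1$ for all $q\in\mathcal Q$, it suffices to treat $R=R_i$ and $\delta=\delta_j$. With $p=q_i$ and $q=q_j$,

$$E_i\ge2\gamma_1h^{\tau_p}R,\qquad E_j\ge2\gamma_1\delta,\qquad E_iE_j\ge A_pA_qh^{\tau_p}R\delta\ge(2\gamma_1\delta)(2\gamma_1h^{\tau_q}R).$$

The last inequality gives $E_i\ge2\gamma_1\delta$ or $E_j\ge2\gamma_1h^{\tau_q}R$. Together with the first two, this proves (6), and Theorem 9 applies. ■

An explicit rule realizes this trade-off. It uses an unsquared objective, like the square-root lasso of Belloni et al. (2011). Fix $\lambda>0$ and let $\varepsilon$ minimize $\varepsilon+\lambda\|s_\varepsilon\|_K$. Under (5) the minimum is at most $\delta+\lambda R$, so (3) gives (1) with

$$A_q=3c_1\max\{\lambda h^{-\tau_q},\,h^{\tau_q}/\lambda\}. \tag{19}$$

For every $\lambda\in[h^\tau,h^{\tau-d/2}]$ this has the optimal product $A_2A_\infty\asymp h^{-d/2}$.

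The two ends of the trade-off can be read directly from Theorems 10 and 11 with $H=H_0$, for small $h$:

- A rule with $L_2$ error $O(h^\tau\|f\|_K)$ for exact data on $\mathcal X_h^*$ turns some data of size at most one into a function of height at least of order $\sqrt N$. Here $a$ is a small multiple of $h^{-d/2}$.
- A rule with $\|s\|_\infty=O(\|y\|_{\ell_\infty})$ on $\mathcal X_h^*$ has worst-case $L_2$ order at best $h^{\tau-d/2}$ for exact data. Here $a$ is a large constant.

Next we determine the value of approximate knowledge.

**Corollary 14** *Let $b\ge1$, and let $\Pi$ be a set of pairs $(R,\delta)$ with $0\le\delta\le R$. If all values of $\delta$ in $\Pi$, or all values of $R$, agree up to a factor $b$, then an ε-SVR rule satisfies (1) on $\mathcal X_h$ for all $q$ and all pairs in $\Pi$, with*

$$A_q\lesssim\min\{b,h^{-d/4}\}.$$

*There is a set $\Pi$ of two pairs, in which both $R$ and $\delta$ agree up to a factor $b$, for which every rule needs $\max\{A_2,A_\infty\}\gtrsim\min\{b,h^{-d/4}\}$ on $\mathcal X_h^*$.*

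**Proof** The choice $A_q=\gamma_1b$ is $\gamma_1$-compatible. To see this, use in (6) the index with the larger $R$ if the values of $\delta$ agree up to $b$, and the index with the larger $\delta$ otherwise. The bound $h^{-d/4}$ follows from (19) with $\lambda=h^{\tau-d/4}$.

For the lower bound we may assume that $b\le h^{-d/4}$. Take $\delta=h^{\tau-d/4}\le1/b$ and $\Pi=\{(1,\delta/b),(1/b,\delta)\}$. Then

$$\omega_2(1,\delta/b)\le\tfrac2b\,\omega_2(1,\delta),\qquad\omega_\infty(1/b,\delta)\le\tfrac2b\,\omega_\infty(1,\delta),$$

and Theorem 12 gives $\max\{A_2,A_\infty\}\ge\gamma_0b/2$. ■

Finally, the loss is unbounded even if the cluster is a vanishing fraction of the data.

**Corollary 15** *Let $n$ be an integer with $3^d\le n\le(3H_0/h)^d$. Suppose that a rule satisfies (1) for $q\in\{2,\infty\}$ and all $0\le\delta\le R$ on every set obtained by adding at most $2n$ points to $X_0$. Then $A_2A_\infty\gtrsim\sqrt n$.*

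**Proof** Lemma 7 gives $A_2,A_\infty\ge c_2$. Put $H=hn^{1/d}/3$, and let $a\ge a_0$ be a large constant multiple of $A_\infty$. If $a>a_0^{-1}(H/h)^{d/2}$, the claim is immediate. Otherwise apply Theorem 10 or 11. The target $0$ with $R=\delta=1$ gives $\|s\|_\infty\le2A_\infty$, which excludes (9). So (8) holds, and the target $f$ with $\delta=0$ gives $H^{d/2}\lesssim A_2\,a\,h^{d/2}$. ■

## 10. Summary and Outlook

For Sobolev kernels with $\tau>d/2+1$ and monotone, permutation invariant losses, condition (6) describes, up to constants, all families of $L_q$ bounds that can hold uniformly over point sets of fill distance at most $h$. The ε-SVR attains every such family. No rule in the class attains the simultaneous $L_2$ and $L_\infty$ estimates of Rieger and Zwicknagl without prior information on the noise level or the norm.

Some smoothness assumption is necessary. For $d=\tau=1$, interpolation with the kernel $e^{-|x-x'|}$ obeys a maximum principle and satisfies (1) with bounded constants. We have not determined the exact threshold in $\tau$.

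Our examples also rely on an unbounded mesh ratio. For bounded mesh ratio, Hangelbroek et al. (2010) proved that interpolation with certain Sobolev kernels on compact manifolds has bounded Lebesgue constants, so no such obstruction arises there. Rules that select the smoothness of the kernel, or that weight or thin the points by their local density, lie outside our class. It would be useful to know which of them match moving least squares on bounded domains.
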